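\documentclass[leqno,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Oc}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Exact self-normalization for relevant hypotheses\\ in functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
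\maketitle

\begin{abstract}
Self-normalized statistics for the squared norm of a mean function are pivotal only after linearization, and they lose this property when the mean is close to zero. We show that the linearization can be dispensed with. For every polynomial functional of degree $k$ of a Gaussian mean, $2k+6$ observations suffice to construct a statistic that is \emph{exactly} uniformly distributed, whatever the mean, the unknown covariance operator and the dimension. The statistic is monotone in the hypothesized value, and it is asymptotically equivalent to Student's $p$-value wherever the delta method applies. In particular, ten observations give exact confidence intervals for the norm of a mean in a Hilbert space and exactly unbiased tests of relevant hypotheses and of equivalence. For functional time series we obtain a self-normalized test whose level at the boundary of the hypotheses converges to the nominal one uniformly in the threshold, zero included, at no cost in local power. Conversely, exact inference for the $L^p$-norm of a mean function is possible only if $p$ is an even integer.
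\end{abstract}

\section{Introduction}\label{sec1}

In many applications of functional data analysis the size of an effect matters more than its existence. If $\mu$ is a mean function, or the difference of two mean functions, and $\theta(\mu)=\|\mu\|^2$, this leads to the \emph{relevant hypotheses}
\begin{equation}\label{rel}
H_0:\theta(\mu)\le\Delta\quad\text{versus}\quad H_1:\theta(\mu)>\Delta
\end{equation}
and to the hypotheses of \emph{equivalence}
\begin{equation}\label{equiv}
H_0:\theta(\mu)\ge\Delta\quad\text{versus}\quad H_1:\theta(\mu)<\Delta .
\end{equation}
\cite{dkv2020} showed that both can be tested for dependent data by self-normalization [see \cite{shao2010,shao2015}], so that no long-run variance has to be estimated. Their approach has since been carried over to other parameters and distances, for example by \cite{dettetang2022} and \cite{bastian2026}.

The pivot behind this approach is a linear one. The estimate of $\theta(\mu)$ is replaced by its first order expansion, and the unknown scale of the linear term cancels. At $\mu=0$ the quadratic term takes over and the limit depends on the long-run covariance operator [see Remark 2.1 in \cite{dkv2020}]. For thresholds of order $1/N$, where $N$ is the sample size, both terms contribute. Wald statistics behave in the same way near the singular points of any polynomial hypothesis [see \cite{drtonxiao2016}].

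A self-normalizer supported on an equidistant grid is a function of a fixed number of block means, which are asymptotically independent and Gaussian. The underlying question is therefore a finite sample one. \emph{Given a fixed number of Gaussian observations with unknown covariance, is there a statistic that does for a nonlinear parameter $\theta(\mu)$ what Student's statistic does for a linear one?} It should have a known distribution, yield confidence intervals, and lose nothing against Student's statistic when $\theta$ is nearly linear.

Parts of this question are old. For a real-valued mean, \cite{hodgeslehmann1954} constructed an unbiased test of \eqref{rel}, and \cite{bhm1997} constructed one of \eqref{equiv}. The multivariate equivalence problem is studied by \cite{munk1999} and \cite{wang1999}, among others. \cite{wijsman1958} and \cite{linnik1968} obtained similar tests for polynomial hypotheses in exponential families. Their method needs a density for the sufficient statistic, and hence more observations than dimensions. Sample splitting gives asymptotically pivotal statistics for classical hypotheses in any dimension, with some loss of power [see \cite{kimramdas2024} and \cite{zhangshao2026}]. We are not aware of an exact confidence interval for $\|\mu\|^2$ under an arbitrary unknown covariance, even in the plane.

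In this paper we answer the question affirmatively for all polynomial parameters. The number of observations required depends on the degree only, and the data may lie in any separable Banach space. We also show that some restriction on the parameter is necessary: among the $L^p$-norms, exact inference is possible precisely for those whose $p$th power is a polynomial.

The construction starts from a simple observation. Split the sample into two independent parts, and multiply an unbiased estimate of $\theta(\mu)-\Delta$ from the first part by any function of the second. The product has mean zero if $\theta(\mu)=\Delta$, but it is unbounded and so is not a test. Our main point is that a suitable \emph{average of such products over a continuum of rotated splits} is bounded and monotone in $\Delta$.

Several ingredients are borrowed. Making the power function divisible by the polynomial that defines the hypothesis is the idea of \cite{wijsman1958}. Unbiased estimation by adding imaginary noise appears in \cite{stefanski1989}, and rotated splits of Gaussian data in \cite{rasines2023}. We use an anti-concentration inequality in the spirit of \cite{carbery2001}. The final gluing argument resembles peak interpolation for function algebras [see \cite{bishop1962}].

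Section \ref{sec2} contains the main result and the basic construction. Functional time series are treated in Section \ref{sec3} and other norms in Section \ref{sec4}. All proofs are given in Appendix \ref{app}.

\section{An exact pivot in the Gaussian model}\label{sec2}

Let $E$ be a separable real Banach space. Let $\theta:E\to\R$ be a continuous polynomial of degree at most $k\ge1$, that is, $\theta(x)=\sum_{j=0}^kA_j(x,\ldots,x)$ with bounded $j$-linear forms $A_j$. By multilinearity $\theta$ extends to $E+iE$. We observe independent Gaussian elements $X_1,\ldots,X_n$ of $E$ with unknown mean $\mu$ and unknown covariance $\Sigma$, and we assume:
\begin{itemize}
\item[(N)] $\theta$ is not constant on the support of the distribution of $X_1$.
\end{itemize}
For the squared norm of a Hilbert space this only says that $\Sigma\neq0$.

\subsection{Self-normalized statistics for polynomial parameters}\label{sec21}

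Put $q=n-1$, let $(a_{ij})_{j=1}^n$, $i=1,\ldots,q$, be orthonormal contrasts, and define
\[
Z_0=\frac1n\sum_{j=1}^nX_j,\qquad Z_i=\frac1{\sqrt n}\sum_{j=1}^na_{ij}X_j\quad(i=1,\ldots,q).
\]
These elements are independent and Gaussian with covariance $\Sigma/n$. The mean of $Z_0$ is $\mu$ and the others are centered.

Let $\Hc$ be the finite dimensional space of real harmonic polynomials of degree at most $k$ in $q$ variables, and let
\[
Q=\{y\in\C^q:\ y^\top y=-1\}.
\]
Every real polynomial of degree at most $k$ agrees on $Q$ with a unique element of $\Hc$. To find it, write the polynomial as $\sum_j(y^\top y)^jh_j(y)$ with harmonic $h_j$ and replace $y^\top y$ by $-1$ [see Chapter 5 in \cite{axler2001}]. All our statistics are functions of the random element $\hat h\in\Hc$ defined by
\begin{equation}\label{hhat}
\hat h(y)=\theta\Big(Z_0+\sum_{i=1}^qy_iZ_i\Big),\qquad y\in Q .
\end{equation}

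Write $h\in\Hc$ as $h(y)=t+b^\top y+\rho(y)$, where $\rho$ collects the terms of degree at least two. With $dw$ the uniform distribution on the unit sphere of $\R^q$, put
\begin{equation}\label{norms}
r^2=\int|\rho(iw)|^2dw,\qquad\sigma^2=|b|^2+r^2,\qquad\|h\|^2=t^2+\sigma^2 .
\end{equation}
For $h\ne0$ define
\begin{equation}\label{pieps}
\pi(h)=1-F_q\big(\sqrt q\,t/\sigma\big),\qquad\eps(h)=r/\|h\|,
\end{equation}
where $F_q$ is the distribution function of Student's law with $q$ degrees of freedom.

For $h=\hat h$ the number $t$ is an unbiased estimate of $\theta(\mu)$ and $\sigma$ is a self-normalizer. Subtracting a constant $\Delta$ from $h$ changes only $t$. If $\theta$ is affine, then $\eps=0$ and $\pi(\hat h-\Delta)$ is the $p$-value of the one-sided $t$-test for \eqref{rel}. In general $\eps$ measures the distance from this situation, and $\pi(\hat h-\theta(\mu))$ need not be pivotal.

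\begin{example}
For the squared norm of a Hilbert space the components of $\hat h$ are
\[
t=\|Z_0\|^2-\frac1q\sum_{i=1}^q\|Z_i\|^2,\qquad b_i=2\langle Z_0,Z_i\rangle,\qquad\rho(y)=y^\top Ay,
\]
where $A$ is the trace-free part of the Gram matrix of $Z_1,\ldots,Z_q$.
\end{example}

\subsection{Exact tests and confidence intervals}\label{sec22}

\begin{theorem}\label{main}
Let $n\ge2k+6$. There exist a measurable function $\Pi:\Hc\to[0,1]$ with $\Pi(ch)=\Pi(h)$ for all $c>0$, and a nondecreasing function $\omega:[0,1]\to[0,1]$ with $\lim_{x\to0}\omega(x)=\omega(0)=0$, both depending only on $k$ and $n$, such that
\[
\hat\Pi(\Delta)=\Pi(\hat h-\Delta)
\]
has the following properties for all $E$, $\theta$, $\mu$ and $\Sigma$ satisfying (N).
\begin{itemize}
\item[(a)] $\hat\Pi(\theta(\mu))$ is uniformly distributed on $[0,1]$.
\item[(b)] Almost surely, $\Delta\mapsto\hat\Pi(\Delta)$ is nondecreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$.
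\item[(c)] For every $\Delta\in\R$,
\[
\E\big|\hat\Pi(\Delta)-\pi(\hat h-\Delta)\big|\le\E\,\omega\big(\eps(\hat h-\Delta)\big).
\]
In particular, if $\theta$ is affine, $\hat\Pi(\Delta)$ is almost surely Student's $p$-value.
\end{itemize}
\end{theorem}

Part (c) says that exactness costs nothing when the problem is nearly linear. All $n-1$ degrees of freedom are retained, although the construction is based on sample splitting.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main} let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] The test that rejects the null hypothesis in \eqref{rel} if $\hat\Pi(\Delta)\le\alpha$ is unbiased:
\[
\Prob\big(\hat\Pi(\Delta)\le\alpha\big)\ \begin{cases}\le\alpha&\text{if }\theta(\mu)<\Delta,\\=\alpha&\text{if }\theta(\mu)=\Delta,\\\ge\alpha&\text{if }\theta(\mu)>\Delta.\end{cases}
\]
The test that rejects the null hypothesis in \eqref{equiv} if $\hat\Pi(\Delta)\ge1-\alpha$ is unbiased as well.
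\item[(b)] The set $\hat I=\{\Delta:\alpha/2\le\hat\Pi(\Delta)\le1-\alpha/2\}$ is almost surely a bounded interval, and $\Prob(\theta(\mu)\in\hat I)=1-\alpha$.
\item[(c)] Let $s^2=\E|\theta(Z_0+iZ_1)-\theta(\mu)|^2$. For every $\eta>0$ there is a constant $M=M(k,n,\alpha,\eta)$ such that
\[
\Prob\big(\hat I\subset[\theta(\mu)-Ms,\theta(\mu)+Ms]\big)\ge1-\eta .
\]
Both tests in (a) have power at least $1-\eta$ against alternatives with $|\theta(\mu)-\Delta|\ge Ms$.
\end{itemize}
\end{corollary}

\begin{example}
Divide $N$ independent Gaussian curves with covariance operator $\Gamma$ into $n\ge10$ groups of equal size, let $X_1,\ldots,X_n$ be the group means, and take $\theta(\mu)=\|\mu\|^2$. Then
\[
s^2=\frac{8\langle\Gamma\mu,\mu\rangle}{N}+\frac{8\tr\Gamma^2}{N^2}.
\]
This is the order of the variance of the usual $U$-statistic [see \cite{chenqin2010}]. The interval adapts to the regular and the degenerate regime, with constants free of the dimension, and the bias $\tr\Gamma/N$ of the plug-in estimate does not enter.

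Other examples of degree two are a product $\mu_1\mu_2$ of two means and the parameter $\|\mu_1-\mu_2\|^2-\delta\|\mu_1\|^2$, which describes a relevant relative difference.
\end{example}

\subsection{The basic construction}\label{sec23}

We first give a closed formula which is exact and monotone but not efficient. Index the coordinates of $\R^n$ by $0,\ldots,q$, let $e=(1,0,\ldots,0)^\top$, and write $Zx=\sum_{i=0}^qx_iZ_i$ for $x\in\C^n$.

An orthogonal matrix $U\in O(n)$ with columns $u_1,\ldots,u_n$ splits the data into a \emph{validation part} $(Zu_1,Zu_2)$ and an independent \emph{training part} $(Zu_3,\ldots,Zu_n)$. Put $v=u_1+iu_2$, let $v_0=e^\top v$, and let $P_V$ be the orthogonal projection onto $V=\operatorname{span}(u_3,\ldots,u_n)$. Note that $|P_Ve|^2=1-|v_0|^2$. For $0<\kappa<1/2$ let
\[
\Oc_\kappa=\{U\in O(n):\ \kappa\le|v_0|^2\le1-\kappa\}.
\]
We write $dU$ for the Haar probability measure and $|\Oc|$ for the measure of a set $\Oc\subset O(n)$.

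For $U\in\Oc_\kappa$ define $y_U\in Q$, $c_U\in\R^q$ and $\lambda_U\ge1$ by
\[
(1,y_U)=\frac v{v_0},\qquad(1,c_U)=\frac{P_Ve}{|P_Ve|^2},\qquad\lambda_U^2=1+|c_U|^2 .
\]
The space $V'=\{w\in\R^q:(0,w)\in V\}$ has dimension $n-3$ and is orthogonal to $c_U$. Hence
\begin{equation}\label{QU}
Q_U:=\{y\in Q:(1,y)\in V+iV\}=\{c_U+i\lambda_Uw:\ w\in V'+iV',\ w^\top w=1\}.
\end{equation}
The value $\hat h(y_U)$ depends only on the validation part. The restriction of $\hat h$ to $Q_U$ depends only on the training part.

For $h\in\Hc$ expand in spherical harmonics on the real unit sphere of $V'$:
\begin{equation}\label{train}
h(c_U+i\lambda_Uw)=t_U+i\lambda_Ub_U^\top w+\rho_U(w),
\end{equation}
where $\rho_U$ collects the degrees at least two. Since $h$ has real coefficients, $t_U\in\R$ and $b_U\in V'$. Let $r_U$ be the $L^2$-norm of $\rho_U$ and put $\sigma_U^2=|b_U|^2+r_U^2$. Thus $t_U$ and $\sigma_U$ are the estimate and the self-normalizer of the training part.

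Let $F$ be the distribution function with density proportional to $(1+x^2)^{-3/4}$, put $H(x)=F(x+F^{-1}(\alpha))-\alpha$, and define
\begin{equation}\label{psi}
\psi(h)=\alpha+\frac1{|\Oc_{1/4}|}\int_{\Oc_{1/4}}\frac{\re h(y_U)}{t_U}\,H\Big(\frac{t_U}{K\sigma_U}\Big)\,dU .
\end{equation}
The integrand is defined by continuity if exactly one of $t_U$ and $\sigma_U$ vanishes, and as zero if both do.

Finally, let $\xi(h)\in[0,1)$ be the argument of $b_1+ib_2$ divided by $2\pi$, with $\xi(h)=0$ if $b_1=b_2=0$. We will see that $\xi(\hat h)$ is uniformly distributed and independent of all rotation invariant functions of $\hat h$.

\begin{theorem}\label{basic}
Let $n\ge2k+6$ and $\alpha\in(0,1)$. There is a constant $K=K(k,n,\alpha)$ such that, for every nonconstant $h\in\Hc$, the function $\Delta\mapsto\psi(h-\Delta)$ is continuous and decreases strictly from $1$ to $0$. Under (N) the solution $\hat L$ of $\psi(\hat h-\hat L)=\xi(\hat h)$ satisfies
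\[
\Prob\big(\hat L\le\theta(\mu)\big)=1-\alpha .
\]
\end{theorem}

We briefly describe the proofs. If $h=\hat h-\theta(\mu)$, then $h(y_U)$ has mean zero and is independent of the other factors in \eqref{psi}. This gives exactness. For a single split the integrand is unbounded and need not be monotone, because the training part may show much less variation than the whole sample. But for every fixed $h$ this happens for only a few rotations. More precisely, $\sigma/\sigma_U$ has a moment of order larger than two with respect to $dU$, bounded uniformly in $h$. This implies Theorem \ref{basic}.

For Theorem \ref{main} we show that, on the subspace of affine $h$, averages of the same type approximate every smooth centered function of Student's statistic. Such an average can be used only near this subspace. It is switched on by a factor $1-\eps_U^\delta$, where $\eps_U$ is the nonlinearity seen in the training part. The factor preserves exactness, and for small $\delta$ it hardly depends on $U$. Infinitely many corrections of this kind produce $\Pi$.

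\begin{remark}\label{limits}
These are existence results. We do not compute the constant $K$ or the exponents $\delta$, we have no rate for $\omega$, and we make no claim about the expected length of $\hat I$. For this reason no simulation study is given.

The statistic $\hat\Pi$ is a function of the data alone, but the ancillary angle $\xi$ acts as a randomization. The result therefore depends on the order of the observations, as in the solution of the Behrens--Fisher problem by \cite{scheffe1943}. By Theorem \ref{main}(c) this effect disappears at regular points. Finally, $\hat I$ may contain values outside the range of $\theta$. Removing them does not change the coverage.
\end{remark}

\section{Relevant hypotheses in functional time series}\label{sec3}

Now let $Y_j=\mu_N+\eta_j$, $j=1,\ldots,N$, where $\{\eta_j\}_{j\in\mathbb Z}$ is a fixed centered time series in $E$ and the mean may depend on $N$. Fix $n\ge2k+6$. Let $X_1,\ldots,X_n$ be the means of the $Y_j$ over $n$ consecutive blocks of length $\lfloor N/n\rfloor$, and denote by $\hat\Pi_N(\Delta)$ the statistic of Theorem \ref{main} computed from them. Our only assumption is the following.
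\begin{itemize}
\item[(A)] The vector $\sqrt{N/n}\,(X_i-\mu_N)_{i=1}^n$ converges weakly in $E^n$ to a vector of independent centered Gaussian elements with a common covariance $\Gamma\ne0$.
\end{itemize}
For $E=L^2([0,1])$ this convergence follows from conditions (A1)--(A4) of \cite{dkv2020}, by Theorem 1.1 in \cite{berkes2013}, and $\Gamma$ is the long-run covariance operator.

\begin{theorem}\label{tsgen}
Assume (A). Let $\Delta_N\in\R$ and $s_N>0$, and suppose that the polynomials
\[
P_N(x)=s_N^{-1}\big\{\theta(\mu_N+N^{-1/2}x)-\Delta_N\big\}
\]
satisfy $P_N(x_N)\to P(x)$ whenever $x_N\to x$. Here $P$ is a continuous polynomial of degree at most $k$ which is not constant on the support of $\mathcal N(0,\Gamma)$. Then $\hat\Pi_N(\Delta_N)$ converges in distribution to the statistic $\hat\Pi(0)$ of the Gaussian model with $\theta=P$, $\mu=0$ and $\Sigma=n\Gamma$. If $P(0)=0$, the limit is uniform on $[0,1]$.
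\end{theorem}

If $\theta$ is nonconstant and $\mathcal N(0,\Gamma)$ has full support, the theorem applies at every fixed $\mu$ with $\Delta_N=\theta(\mu)$. One takes for $P$ the first nonvanishing term in the Taylor expansion of $\theta-\theta(\mu)$ at $\mu$. The order of this term need not be known. For the squared norm we have a uniform statement.

\begin{theorem}\label{tsnorm}
Let $E$ be a Hilbert space, $\theta(\mu)=\|\mu\|^2$ and $n\ge10$, and assume (A). For $\gamma>0$ put
\[
\mathcal M_N=\big\{\mu\in E:\ \langle\Gamma\mu,\mu\rangle+N^{-1}\ge\gamma\|\mu\|^2\big\}.
\]
\begin{itemize}
\item[(a)] We have
\[
\lim_{N\to\infty}\ \sup_{\mu\in\mathcal M_N}\ \sup_{0<\alpha<1}\big|\Prob_\mu\big(\hat\Pi_N(\|\mu\|^2)\le\alpha\big)-\alpha\big|=0 .
\]
\item[(b)] Let $\alpha\in(0,1)$, $\mu_N\in\mathcal M_N$ and $c_N=(\|\mu_N\|^2-\Delta_N)/(N^{-1/2}\|\mu_N\|+N^{-1})$. Then
\[
\lim_{N\to\infty}\Prob\big(\hat\Pi_N(\Delta_N)\le\alpha\big)=\begin{cases}0&\text{if }c_N\to-\infty,\\\alpha&\text{if }c_N\to0,\\1&\text{if }c_N\to+\infty.\end{cases}
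\]
\item[(c)] Suppose that $\mu_N\to\mu$, $\tau^2=4\langle\Gamma\mu,\mu\rangle>0$ and $\sqrt N(\|\mu_N\|^2-\Delta_N)\to c\tau$. Then the rejection probability converges to the power of the one-sided level $\alpha$ $t$-test with $n-1$ degrees of freedom at noncentrality $c$.
\end{itemize}
\end{theorem}

For small $\gamma$ the set $\mathcal M_N$ contains any given ball of radius $O(N^{-1/2})$ around the origin. Away from the origin, the condition defining it is a uniform version of the assumption $\tau^2>0$ in \cite{dkv2020}.

\begin{remark}
Consider the test of \cite{dkv2020} with a measure $\nu$ supported on $\{1/n,\ldots,(n-1)/n\}$; their simulations use $n=20$. In the situation of part (c) its limit is a similar test based on $n$ independent normal variables with unknown variance. The $t$-test is uniformly most powerful among such tests [see Chapter 5 in \cite{lehmann2005}]. The new test therefore has at least the same local power. At regular points it is equivalent to a $t$-test on blocks, as proposed by \cite{ibragimov2010}.
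\end{remark}

\begin{remark}
For two independent series one applies Theorem \ref{tsnorm} to the differences of their $n$ block means. The squared Hilbert--Schmidt distance between two covariance operators is a polynomial of degree four in the means of $Y_j$ and $Y_j\otimes Y_j$ in the two samples. Theorem \ref{tsgen} covers it with $n\ge14$, provided that (A) holds for these augmented series. Small changes at an estimated change point are not covered, because (A) may then fail.
\end{remark}

\section{Relevant hypotheses in other norms}\label{sec4}

If $p$ is an even integer, then $\|\mu\|_p^p$ is a continuous polynomial on $L^p([0,1])$, and Theorem \ref{main} applies with $n\ge2p+6$. For all other exponents exact inference is impossible, even if the covariance is known. Let $H^1$ be the Sobolev space of absolutely continuous functions on $[0,1]$ with square integrable derivative.

\begin{theorem}\label{converse}
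Let $p\in[1,\infty]$ not be an even integer and let $\Delta>0$. Let $X_1,\ldots,X_n$ be independent Gaussian elements of $C([0,1])$ with mean $\mu\in H^1$ and a fixed covariance whose Cameron--Martin space contains $H^1$. If a possibly randomized test has rejection probability $\alpha$ for all $\mu\in H^1$ with $\|\mu\|_p=\Delta$, then it has rejection probability $\alpha$ for all $\mu\in H^1$.
\end{theorem}

The assumption holds, for example, for stationary Ornstein--Uhlenbeck errors. \cite{hirano2012} exclude quantile unbiased estimators for parameters that are not differentiable. Theorem \ref{converse} also applies to norms such as $\|\cdot\|_3$, which are twice differentiable away from zero. The same exponents are distinguished in the work of \cite{kurzweil1954} on analytic approximation in Banach spaces. The theorem does not conflict with the test of \cite{bastian2026} for the supremum norm, which is exact asymptotically and under regularity conditions.

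\appendix
\section{Proofs}\label{app}

In Sections \ref{appA1}--\ref{appA3} we assume $n\ge2k+6$. The letters $c$ and $C$ denote positive constants which do not depend on $h$ or $U$. Let $\Sb=\{h\in\Hc:\|h\|=1\}$, and let $\Lc=\{h\in\Hc:r=0\}$ be the space of affine polynomials. The constant polynomials $\pm1$ are the only points of $\Sb$ with $\sigma=0$.

A function $A$ on $\Hc$ is called \emph{invariant} if $A(h\circ R)=A(h)$ for all $R\in O(q)$. We write
\[
DA(h)=\frac d{dx}A(h+x)\Big|_{x=0}.
\]
Adding $x$ to $h$ adds $x$ to $t$, $t_U$ and $h(y_U)$, and leaves $b$, $r$, $b_U$ and $r_U$ unchanged.

\subsection{Technical results}\label{appA1}

Let $\Ac$ be the linear space of all functions of the form
\[
A(h)=\int_{\Oc_\kappa}\re\big[h(y_U)G_U(h)\big]dU\qquad\text{with}\qquad\sup_{h\in\Hc}\int_{\Oc_\kappa}|h(y_U)G_U(h)|\,dU<\infty ,
\]
where $\kappa\in(0,1/2)$ and $G_U(h)\in\C$ is jointly measurable and depends on $h$ only through its restriction to $Q_U$.

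\begin{lemma}\label{gauss}
Consider the model of Section \ref{sec2} and assume (N).
\begin{itemize}
\item[(a)] $\E A(\hat h-\theta(\mu))=0$ for every $A\in\Ac$.
\item[(b)] Almost surely $b_1(\hat h)\ne0$. The variable $\xi(\hat h)$ is uniformly distributed and independent of the $\sigma$-field generated by the invariant functions of $\hat h$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $\hat h(y_U)=\theta(Zv/v_0)=\theta(\mu+\zeta)$, where $v_0\zeta$ has independent and identically distributed centered Gaussian real and imaginary parts. Hence $e^{i\phi}\zeta$ has the same law as $\zeta$ for every $\phi$. All terms of positive degree in the expansion of $\theta(\mu+\zeta)$ therefore have mean zero, and $\E\hat h(y_U)=\theta(\mu)$.

Let $h=\hat h-\theta(\mu)$. By Fubini's theorem $h(y_U)G_U(h)$ is integrable for almost all $U$. Its first factor is centered and independent of the second, so its mean is zero. Integration over $U$ proves (a).

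(b) The support of $X_1$ is $\mu+E_0$ for a closed subspace $E_0$. By (N) there are $z_0\in\mu+E_0$ and $z_1\in E_0$ with $\theta'(z_0)z_1\ne0$. The coefficient $b_1$ is a continuous polynomial in $(Z_0,\ldots,Z_q)$, and at $(z_0,xz_1,0,\ldots,0)$ it equals $x\theta'(z_0)z_1+O(x^2)$. So $\Prob(b_1=0)<1$. The zero set of a continuous polynomial has Gaussian measure zero or one [see Section 5.10 in \cite{bogachev1998}], which gives the first claim.

A rotation of $(Z_1,Z_2)$ by the angle $\phi$ preserves the law of $\hat h$ and all invariant functions. It shifts $\xi(\hat h)$ by $\phi/2\pi$ modulo one. This gives the second claim.
\end{proof}

\begin{lemma}\label{remez}
Let $d\ge4$ and $v=a+ia'$, where $(a,a')$ is a uniformly distributed orthonormal pair in $\R^d$. For a complex homogeneous polynomial $f$ of degree $k$ on $\C^d$ let $\|f\|_*$ be the maximum of $|f(v)|$ over all such pairs. If $0<\gamma<2/k$, then
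\[
\E|f(v)|^{-\gamma}\le C(d,k,\gamma)\,\|f\|_*^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Since $\gamma k<2$, the area integral of $|z-z_0|^{-\gamma k}$ over the unit disc is at most $C(1+|z_0|)^{-\gamma k}$. Factorization and H\"older's inequality give
\[
\int_{|z|\le1}|g(z)|^{-\gamma}dz\le C\Big(\max_{|z|\le1}|g(z)|\Big)^{-\gamma}
\]
for all univariate polynomials $g$ of degree at most $k$. Integrating one variable at a time, and fixing it afterwards at the corresponding coordinate of a maximizer, we obtain the same inequality on the unit polydisc for polynomials of degree at most $k$ in each variable.

The nonzero solutions of $v^\top v=0$ are the positive multiples of the vectors $a+ia'$. The number $|f(v)|$ depends only on the point $[v]$ of the projective quadric, and the law of $[v]$ has a smooth positive density. The map
\[
z\mapsto v(z)=\big(1-z^\top z,\ i(1+z^\top z),\ 2z\big),\qquad z\in\C^{d-2},
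\]
defines a chart of the quadric with dense image. Since $d-2\ge2$, the space $\C^{d-2}$ has a basis of vectors $z$ with $z^\top z=0$. In the corresponding coordinates $z^\top z$ is affine in each variable. Thus $f(v(z))$ has degree at most $k$ in each variable.

Let $\Omega$ be the image of the unit polydisc in the quadric. The maximum of $|f(v(z))|$ over the polydisc vanishes only if $\|f\|_*=0$, so by equivalence of norms it is at least $c\|f\|_*$. Hence
\[
\E\big[\mathbf 1_\Omega([v])\,|f(v)|^{-\gamma}\big]\le C\|f\|_*^{-\gamma}.
\]
Apply this to $f\circ R$ and average over $R\in O(d)$. The left-hand side becomes $\Prob([v]\in\Omega)\,\E|f(v)|^{-\gamma}$.
\end{proof}

On $\Oc_\kappa$ the quantities $y_U$, $c_U$ and $\lambda_U$ are bounded. Therefore
\begin{equation}\label{upper}
|h(y_U)-t|+|t_U-t|+\sigma_U\le C\sigma,\qquad r_U\le Cr .
\end{equation}
Put $N_U^2=t_U^2/\lambda_U^2+\sigma_U^2$, so that $N_U\le C\|h\|$. The next lemma reverses these inequalities for most $U$.

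\begin{lemma}\label{small}
Fix $\kappa\in(0,1/2)$ and let $s_0=2+1/k$.
\begin{itemize}
\item[(a)] If $\sigma>0$, then $\int_{\Oc_\kappa}(\sigma/\sigma_U)^{s_0}dU\le C$. If $h\in\Sb$, then $\int_{\Oc_\kappa}N_U^{-s_0}dU\le C$.
\item[(b)] $\lim_{x\to0}\sup_{h\notin\Lc}|\{U\in\Oc_\kappa:r_U\le xr\}|=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may assume $\sigma=1$. A polynomial that vanishes on the real unit sphere is divisible by $w^\top w-1$. By \eqref{QU}, \eqref{train} and equivalence of norms it follows that, for every $L$,
\begin{equation}\label{eval}
|h(y)-t_U|\le C_L\sigma_U\qquad(y\in Q_U,\ |y|\le L,\ U\in\Oc_\kappa).
\end{equation}
Both $\sigma_U$ and the event $U\in\Oc_\kappa$ depend only on $V$, which we generate in a particular way. Put $m=k+2$ and let $v^{(1)},\ldots,v^{(m)}$ be independent copies of the vector in Lemma \ref{remez}, with $d=n$. Since $2m\le n-2$, we can choose $V$ uniformly among the subspaces of dimension $n-2$ that contain their real and imaginary parts. By rotation invariance $V$ is uniformly distributed, and given $V$ each $v^{(j)}$ comes from a uniform orthonormal pair in $V$.

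Hence there is $\kappa'>0$ such that, given any $V$ with $|P_Ve|^2\ge\kappa$, with probability at least $1/2$ we have $|v_0^{(j)}|\ge\kappa'$ for all $j$. In that case the points $y^{(j)}$ defined by $(1,y^{(j)})=v^{(j)}/v_0^{(j)}$ lie in $Q_U$ and are bounded. Using \eqref{eval} and then conditioning on $v^{(1)}$, we find
\begin{align*}
|\{U\in\Oc_\kappa:\sigma_U\le x\}|&\le2\,\Prob\big(|h(y^{(j)})-h(y^{(1)})|\le Cx\text{ for }j=2,\ldots,m\big)\\
&\le2\sup_{z\in\C}\Prob\big(|h(y^{(1)})-z|\le Cx\big)^{k+1}.
\end{align*}
For $v=(v_0,v')$ let $f_z(v)=v_0^k\{h(v'/v_0)-z\}$, a homogeneous polynomial of degree $k$. Since $|v_0^{(1)}|\le1$, we have $|f_z(v^{(1)})|\le|h(y^{(1)})-z|$. Evaluation at $v=(1,iw)$ gives
\[
\|f_z\|_*^2\ge\int|h(iw)-z|^2dw\ge|b|^2/q+r^2\ge1/q .
\]
By Lemma \ref{remez} and Markov's inequality, $|\{U\in\Oc_\kappa:\sigma_U\le x\}|\le Cx^{\gamma(k+1)}$ for every $\gamma<2/k$. We can choose $\gamma$ with $\gamma(k+1)>s_0$, which proves the first bound.

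Now let $h\in\Sb$. By \eqref{upper} there is $\sigma_1>0$ such that
\begin{equation}\label{pole}
N_U\ge|t_U|/\lambda_U\ge c\qquad\text{if }\sigma\le\sigma_1 .
\end{equation}
If $\sigma>\sigma_1$, the second bound follows from the first and $N_U\ge\sigma_U$.

(b) The number $r_U$ is a seminorm of $\rho$, bounded by $Cr$. By compactness of $\{\rho:r=1\}$ it suffices to show that, for each fixed $h\notin\Lc$, we have $r_U>0$ for almost all $U$.

Let $h_l$, $l\ge2$, be the nonzero homogeneous part of $h$ of highest degree. It is harmonic, so it is not divisible by the irreducible polynomial $y^\top y$, and hence $\|h_l\|_*>0$. The space $V'$ is uniformly distributed in $\R^q$. By Lemma \ref{remez}, almost every $V'$ contains an orthonormal pair $(a,a')$ with $h_l(a+ia')\ne0$. Choose a unit vector $w\in V'$ orthogonal to $a$ and $a'$. The complex line
\[
z\mapsto c_U+i\lambda_U\{w+z(a+ia')\}
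\]
lies in $Q_U$, and $h$ has degree exactly $l$ on it. If $r_U=0$, then $h$ would agree with an affine function on $Q_U$, a contradiction.
\end{proof}

Call a function $A\in\Ac$ \emph{regular} if it is invariant, positively homogeneous of degree zero and continuous on $\Hc\setminus\{0\}$, and if $DA$ exists and is continuous on $\{\sigma>0\}$. All integrals below are invariant, because a rotation $R$ of the argument of $h$ can be absorbed by multiplying $U$ by $\operatorname{diag}(1,R)$.

\subsection{Proof of Theorem \ref{basic}}\label{appA2}

We show that $\psi-\alpha$ is regular, that $\psi(1)=1$ and $\psi(-1)=0$, and that for large $K$
\begin{equation}\label{cusp}
D\psi(h)\ge c\,\sigma^{1/2}\qquad(h\in\Sb,\ \sigma>0).
\end{equation}
The function $H$ is smooth and increases from $-\alpha$ to $1-\alpha$, with $H(0)=0$ and $H'(x)\ge c(1+|x|)^{-3/2}$. The function $g(x)=H(x)/x$ is smooth and bounded, and $|g'(x)|\le C(1+|x|)^{-2}$.

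Let $K\ge1$. Write $\langle\cdot\rangle$ for the average over $\Oc_{1/4}$, and put $x_U=t_U/(K\sigma_U)$ and $d_U=\re h(y_U)-t_U$. By \eqref{upper},
\[
\big|h(y_U)H(x_U)/t_U\big|\le1+C\sigma/\sigma_U
\]
if $\sigma>0$, and the left-hand side is at most one if $\sigma=0$. So $\psi-\alpha\in\Ac$ by Lemma \ref{small}(a). For $\sigma>0$ we have
\begin{equation}\label{Dpsi}
\psi-\alpha=\Big\langle H(x_U)+\frac{d_U}{K\sigma_U}g(x_U)\Big\rangle,\qquad
D\psi=\Big\langle\frac{H'(x_U)}{K\sigma_U}\Big\rangle+\Big\langle\frac{d_U\,g'(x_U)}{K^2\sigma_U^2}\Big\rangle .
\end{equation}
Differentiation under the integral is justified by the integrability of $\sigma_U^{-2}$. Since $s_0>2$, the integrands are uniformly integrable on compact subsets of $\{\sigma>0\}$. Thus $\psi$ and $D\psi$ are continuous there.

If $h\to\pm1$, then \eqref{upper} shows that $x_U\to\pm\infty$ and $\re h(y_U)/t_U\to1$, uniformly in $U$. Hence $\psi$ is continuous at $1$ and $-1$, with values $1$ and $0$.

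To prove \eqref{cusp}, first let $\sigma=1$. In this paragraph the constants do not depend on $K$. By \eqref{upper} we have $1+|x_U|\ge c(1+|t|/K)$ for all $U$. By Lemma \ref{small}(a), on at least half of $\Oc_{1/4}$ we have $c\le\sigma_U\le C$, and there $1+|x_U|\le C(1+|t|/K)$. Therefore \eqref{Dpsi} gives
\[
D\psi\ge\frac cK\Big(1+\frac{|t|}K\Big)^{-3/2}-\frac C{K^2}\Big(1+\frac{|t|}K\Big)^{-2}\ge\frac c{2K}(1+|t|)^{-3/2}
\]
once $K$ is large enough. Fix such a $K$. Since $D\psi$ is homogeneous of degree $-1$, we obtain $D\psi\ge c\,\sigma^{1/2}(\sigma+|t|)^{-3/2}$ whenever $\sigma>0$. This implies \eqref{cusp} and the first assertion of the theorem.

Finally, Lemma \ref{gauss} yields
\[
\Prob\big(\hat L>\theta(\mu)\big)=\Prob\big(\xi(\hat h)<\psi(\hat h-\theta(\mu))\big)=\E\psi(\hat h-\theta(\mu))=\alpha .
\]
\hfill$\Box$

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}\label{appA3}

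\subsubsection{Approximation in the linear case}

Identify $h\in\Lc$ with $\beta=(t,b)\in\R^n$. Then $\Lc\cap\Sb$ is the unit sphere of $\R^n$, and invariant functions on it are functions $\varphi(t)$ of $t\in[-1,1]$. By the \emph{mean} of $\varphi$ we understand its average over this sphere. If $\varphi$ is extended to $\Lc\setminus\{0\}$ by homogeneity of degree zero, then $D\varphi=\sigma^2\varphi'(t)$ on $\Lc\cap\Sb$, where $\sigma^2=1-t^2$.

For arbitrary $h\in\Hc$ let $\beta_U=t_U\lambda_U^{-2}(1,c_U)+(0,b_U)\in V$, so that $N_U^2=|\beta_U|^2+r_U^2$. For $j\ge1$ consider the harmonic polynomial $Y_j(x_1,\ldots,x_n)=x_1\re(x_3+ix_4)^{j-1}$ and put
\[
F_{j,U}(h)=Y_j(U^\top e)\ \re[v_0h(y_U)]\ \frac{\re\big[\{\beta_U^\top(u_3+iu_4)\}^{j-1}\big]}{N_U^{\,j}},
\]
with value zero if $N_U=0$. A \emph{smooth average} is a function $\Phi=\int_{\Oc_\kappa}F_U\,dU$, where $F_U=\sum_{j=1}^Ja_jF_{j,U}$ with real constants $a_j$.

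The function $F_U$ is homogeneous of degree zero and smooth where $N_U>0$. On $\Sb$ it satisfies $|F_U|\le C/N_U$ and $|\nabla F_U|\le C/N_U^2$. Euler's relation reads $t\,DF_U=-\nabla F_U\cdot(h-t)$, and $\|h-t\|=\sigma$. Using it if $|t|\ge1/2$, and $\sigma\ge1/2$ otherwise, we get
\begin{equation}\label{Fbound}
|F_U|\le C/N_U,\qquad|DF_U|\le C\sigma/N_U^2\qquad(h\in\Sb).
\end{equation}
By Lemma \ref{small}(a) and uniform integrability, $\Phi$ is regular and $|D\Phi|\le C\sigma$ on $\Sb$.

\begin{lemma}\label{dense}
Let $\varphi\in C^1([-1,1])$ have mean zero and let $\eta>0$. There is a smooth average $\Phi$ such that $|\Phi-\varphi|\le\eta$ and $|D\Phi-D\varphi|\le\eta\sigma$ on $\Lc\cap\Sb$.
\end{lemma}

\begin{proof}
Let $p_j$ be the Gegenbauer polynomial of degree $j$ for the unit sphere of $\R^n$, normalized by $p_j(1)=1$. The $p_j$ with $j\ge1$ span the polynomials with mean zero. By the Weierstrass theorem in $C^1$ it suffices to treat $\varphi=p_j$.

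For $h\in\Lc$ we have $\re[v_0h(y_U)]=u_1^\top\beta$, $\beta_U=P_V\beta$ and $N_U=|P_V\beta|$. Thus
\[
F_{j,U}(h)=Y_j(U^\top e)\,\phi_j(U^\top\beta),\qquad\text{where}\quad\phi_j(x)=\frac{Y_j(x)}{(x_3^2+\cdots+x_n^2)^{j/2}} .
\]
This expression is defined for almost all $U\in O(n)$, and it satisfies \eqref{Fbound} on $\Lc\cap\Sb$ with a constant that does not depend on $\kappa$.

Given $U^\top\beta=x$, the vector $U^\top e$ is uniform on the set of unit vectors having inner product $t$ with $x$. By the Funk--Hecke formula the average of $Y_j$ over this set is $p_j(t)Y_j(x)$. Hence
\[
\int_{O(n)}F_{j,U}(h)\,dU=p_j(t)\int Y_j(x)\phi_j(x)\,dx ,
\]
and the last integral, taken over the unit sphere, is positive and finite.

Since $n-2>3$, the integral $\int_{O(n)}|P_V\beta|^{-3}dU$ is finite, and it is the same for all unit vectors $\beta$. By \eqref{Fbound} and H\"older's inequality, omitting $O(n)\setminus\Oc_\kappa$ changes the integral by $o(1)$ and its derivative $D$ by $o(1)\sigma$ as $\kappa\to0$, uniformly on $\Lc\cap\Sb$.
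\end{proof}

\subsubsection{Localization}

Let $\eps_U=r_U/N_U\in[0,1]$, with $0/0=0$. This number depends only on the restriction of $h$ to $Q_U$. For a smooth average $\Phi$ and $\delta\in(0,1)$ define
\[
\Phi^{[\delta]}=\int_{\Oc_\kappa}(1-\eps_U^\delta)F_U\,dU .
\]

\begin{lemma}\label{local}
The function $\Phi^{[\delta]}$ is regular and equals $\Phi$ on $\Lc$. If $\Phi(1)>0>\Phi(-1)$, then
\[
\Phi^{[\delta]}=(1-\eps^\delta)\Phi+o(1),\qquad D\Phi^{[\delta]}\ge(1-\eps^\delta)D\Phi-o(1)\,\sigma
\]
as $\delta\to0$, uniformly on $\Sb$.
\end{lemma}

\begin{proof}
On $\Lc$ we have $\eps_U=0$. Put $\ell_U=D\log N_U=t_U/(\lambda_UN_U)^2$, and note that $|\ell_U|\le1/N_U$. Then
\begin{equation}\label{Dlocal}
D\Phi^{[\delta]}=\int_{\Oc_\kappa}(1-\eps_U^\delta)DF_U\,dU+J,\qquad J=\delta\int_{\Oc_\kappa}\eps_U^\delta\,\ell_UF_U\,dU .
\end{equation}
All integrands are $O(N_U^{-2})$ on $\Sb$, so regularity follows from Lemma \ref{small}(a) as before.

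For $h\in\Sb\setminus\Lc$ we have $\eps_U/\eps=r_U/(rN_U)$. By \eqref{upper} and Lemma \ref{small}, the function $U\mapsto\log(\eps_U/\eps)$ is bounded in measure, uniformly in $h$. Since
\[
|\eps_U^\delta-\eps^\delta|\le\min\{1,\ \delta|\log(\eps_U/\eps)|\},
\]
H\"older's inequality gives
\[
\sup_{h\in\Sb}\int_{\Oc_\kappa}|\eps_U^\delta-\eps^\delta|\,N_U^{-2}dU\longrightarrow0 .
\]
Together with \eqref{Fbound} this proves the first expansion. It also shows that the first term in \eqref{Dlocal} is $(1-\eps^\delta)D\Phi+o(1)\sigma$.

It remains to bound $J$ from below. On $\Lc$ we have $J=0$. By \eqref{pole}, near $h=\pm1$ the function $\ell_UF_U$ is bounded and Lipschitz in $h$, uniformly in $U$, and $\eps_U/\eps\le C$. At $h=\pm1$ we have $\ell_U=\pm1$, so that the integral of $\ell_UF_U$ equals $|\Phi(\pm1)|>0$. Hence there is $\sigma_0\in(0,\sigma_1]$ such that this integral is at least $c$ for $\sigma\le\sigma_0$. On this set $(\eps_U/\eps)^\delta$ is bounded and tends to one in measure, uniformly in $h$. Consequently $J\ge0$ there for small $\delta$. For $\sigma>\sigma_0$ we have $|J|\le C\delta\le C\delta\sigma/\sigma_0$.
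\end{proof}

\subsubsection{The improvement step}

A \emph{system of order} $M\ge2$ is a family of functions $\Psi_\alpha$, $\alpha=1/M,\ldots,(M-1)/M$, such that each $\Psi_\alpha-\alpha$ is regular and, for some $c>0$,
\begin{align}
&0<\Psi_{1/M}<\cdots<\Psi_{(M-1)/M}<1&&\text{on }\Sb,\label{S1}\\
&D\Psi_\alpha\ge c\,\sigma^{1/2}&&\text{on }\Sb\cap\{\sigma>0\}.\label{S2}
\end{align}
We set $\Psi_0=0$ and $\Psi_1=1$ and interpolate linearly in $\alpha$. Then $\alpha\mapsto\Psi_\alpha(h)$ is a distribution function on $[0,1]$, and $\Psi_\alpha-\alpha\in\Ac$ for all $\alpha$. The interpolated family is also a system of any order that is a multiple of $M$. The mean absolute deviation of this distribution from Student's $p$-value is
\[
W_\Psi(h)=\int_0^1\big|\Psi_\alpha(h)-\mathbf 1\{\pi(h)\le\alpha\}\big|\,d\alpha .
\]
This quantity is convex in $\Psi$ and continuous in $h\ne0$.

\begin{lemma}\label{step}
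For every system $\Psi$ and every $\eta\in(0,1)$ there is a system $\tilde\Psi$ such that
\begin{itemize}
\item[(i)] $\sup_\alpha|\tilde\Psi_\alpha-\Psi_\alpha|\le\eta$ on $\Sb\cap\{\eps\ge\eta\}$;
\item[(ii)] $W_{\tilde\Psi}\le W_\Psi+2\eta$ on $\Sb$;
\item[(iii)] $W_{\tilde\Psi}\le\eta$ on $\Lc\cap\Sb$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $M>8/\eta$. Below, $\alpha$ runs through the $M-1$ grid points.

\emph{Step 1: the target on $\Lc$.} On $\Lc\cap\Sb$ write $\Psi_\alpha=f_\alpha(t)$. The function $f_\alpha$ is continuous on $[-1,1]$ and continuously differentiable on $(-1,1)$, with $f_\alpha'\ge c\,\sigma^{-3/2}$. Its mean is $\alpha$, by Lemma \ref{gauss}(a) for standard normal observations and $\theta(x)=x$.

Let $\chi$ be a smooth nondecreasing function with $\chi(x)+\chi(-x)=1$ and $\chi(x)=0$ for $x\le-1/2$. Put $g_\alpha=\chi(M(\alpha-\pi))$. As a function of $t$ this is smooth and nondecreasing, with $g_\alpha(-1)=0$ and $g_\alpha(1)=1$. Its mean is $\alpha$, because $\pi$ is uniformly distributed under the uniform law on $\Lc\cap\Sb$. After interpolation in $\alpha$, the $g_\alpha$ define a distribution concentrated within $2/M$ of $\pi$. Hence the family
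\[
f_\alpha^*=\tfrac\eta4f_\alpha+\big(1-\tfrac\eta4\big)g_\alpha
\]
satisfies the inequalities \eqref{S1} on $\Lc\cap\Sb$, and $W_{f^*}<\eta/2$ there. Moreover $f_\alpha^*(1)>f_\alpha(1)$ and $f_\alpha^*(-1)<f_\alpha(-1)$.

\emph{Step 2: a correction near $\Lc$.} Let $f_{\alpha,L}$ be the function with mean $\alpha$ and derivative $\min(f_\alpha',L)$. It belongs to $C^1([-1,1])$ and tends to $f_\alpha$ uniformly as $L\to\infty$. The function $\varphi_\alpha=(1-\eta/4)(g_\alpha-f_{\alpha,L})$ has mean zero, and
\[
D(f_\alpha+\varphi_\alpha)\ge\tfrac\eta4Df_\alpha\ge\tfrac\eta4\,c\,\sigma^{1/2}.
\]
Choose $L$ large and apply Lemma \ref{dense} to $\varphi_\alpha$ with a small error. We obtain smooth averages $\Phi_\alpha$ with $\Phi_\al(1)>0>\Phi_\al(-1)$ such that, on $\Lc\cap\Sb$, the family $\Psi+\Phi$ satisfies \eqref{S1}, \eqref{S2} and $W_{\Psi+\Phi}<\eta$.

These three properties extend to $\Sb\cap\{\eps\le\eps_0\}$ for some $\eps_0\in(0,\eta]$. For \eqref{S1} and $W$ this follows from continuity and compactness. For \eqref{S2}, the bound $|D\Phi_\alpha|\le C\sigma$ shows that it holds on all of $\Sb\cap\{0<\sigma\le\sigma_0\}$ if $\sigma_0$ is small. On the compact set $\Sb\cap\{\sigma\ge\sigma_0\}$ the function $D(\Psi_\alpha+\Phi_\alpha)$ is continuous, and it is positive where $\eps=0$.

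\emph{Step 3: gluing.} Put $\tilde\Psi_\alpha=\Psi_\alpha+\Phi_\alpha^{[\delta]}$. Property (iii) holds for every $\delta$. By Lemma \ref{local}, uniformly as $\delta\to0$,
\begin{align*}
\tilde\Psi_\alpha&=\eps^\delta\Psi_\alpha+(1-\eps^\delta)(\Psi_\alpha+\Phi_\alpha)+o(1),\\
D\tilde\Psi_\alpha&\ge\eps^\delta D\Psi_\alpha+(1-\eps^\delta)D(\Psi_\alpha+\Phi_\alpha)-o(1)\,\sigma .
\end{align*}
On $\{\eps\le\eps_0\}$ the main terms are convex combinations of two families that satisfy \eqref{S1} and \eqref{S2} with margins not depending on $\delta$. The value of $W$ for such a combination is at most $\max(W_\Psi,\eta)$. On $\{\eps\ge\eps_0\}$ we have $1-\eps^\delta\to0$ uniformly, so that $\tilde\Psi_\alpha=\Psi_\alpha+o(1)$ and $D\tilde\Psi_\alpha\ge D\Psi_\alpha-o(1)\sigma$. Thus, for small $\delta$, the family $\tilde\Psi$ is a system and satisfies (i) and (ii).
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}

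Let $\psi$ be the function \eqref{psi} for $\alpha=1/2$. By Section \ref{appA2}, $\Psi^{(0)}_{1/2}=1/4+\psi/2$ is a system of order two. For $j\ge1$ let $\Psi^{(j)}$ be obtained from $\Psi^{(j-1)}$ by Lemma \ref{step} with $\eta=2^{-j}$.

By (i), $\Psi^{(j)}_\alpha(h)$ converges for $h\notin\Lc$, uniformly in $\alpha$ and locally uniformly in $h$. Call the limit $\Psi_\alpha(h)$. For $h\in\Lc\setminus\{0\}$ put $\Psi_\alpha(h)=\mathbf 1\{\pi(h)\le\alpha\}$. Using (iii) we get
\begin{equation}\label{L1}
\int_0^1\big|\Psi_\alpha^{(j)}(h)-\Psi_\alpha(h)\big|\,d\alpha\longrightarrow0\qquad\text{for every }h\ne0 .
\end{equation}
The function $\Psi_\alpha(h)$ is a distribution function in $\alpha$, and it is invariant and homogeneous of degree zero in $h$. If $\sigma>0$, then $x\mapsto\Psi_\alpha(h+x)$ is nondecreasing. Indeed, the line $h+\R$ either lies in $\Lc$, where this is clear, or avoids $\Lc$, where it follows from \eqref{S2}.

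By (ii) we have $W_\Psi\le W_{\Psi^{(j)}}+2^{1-j}$ for every $j\ge1$. The right-hand side is continuous on $\Sb$ and at most $3\cdot2^{-j}$ on $\Lc\cap\Sb$. Therefore
\[
\omega(x)=\sup\{W_\Psi(h):h\in\Sb,\ \eps(h)\le x\}
\]
tends to $\omega(0)=0$ as $x\to0$. It follows that the distribution $\Psi_\cdot(h)$ depends weakly continuously on $h$ at every point of $\Hc\setminus\{0\}$, including the points of $\Lc$. At $h=1$ and $h=-1$ it is the point mass at $0$ and at $1$, respectively.

Now put $\Pi(0)=0$ and
\begin{equation}\label{Pidef}
\Pi(h)=\inf\{\alpha\in[0,1]:\ \Psi_\alpha(h)\ge\xi(h)\}\qquad(h\ne0).
\end{equation}
Note that $\xi(\hat h-\Delta)=\xi(\hat h)$. By Lemma \ref{gauss}(b), almost surely $\sigma(\hat h)>0$ and $0<\xi(\hat h)<1$. Given the invariant functions of $\hat h$, the statistic $\hat\Pi(\Delta)$ has the distribution function $\Psi_\cdot(\hat h-\Delta)$. This proves (c). Part (b) follows from the monotonicity of $\Psi_\alpha$ and from the weak continuity at $h=\pm1$.

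Finally, Lemma \ref{gauss}(a) gives $\E\Psi_\alpha^{(j)}(\hat h-\theta(\mu))=\alpha$ for all $j$ and $\alpha$. By \eqref{L1} and dominated convergence,
\[
\Prob\big(\hat\Pi(\theta(\mu))\le\alpha\big)=\E\Psi_\alpha(\hat h-\theta(\mu))=\alpha
\]
for almost all $\alpha$, and hence for all $\alpha$. This proves (a). \hfill$\Box$

\subsubsection{Proof of Corollary \ref{cor}}

Parts (a) and (b) follow by comparing $\hat\Pi(\Delta)$ with the uniform variable $\hat\Pi(\theta(\mu))$, using Theorem \ref{main}(b).

For (c), note that $\hat h(iw)$ has the law of $\theta(Z_0+iZ_1)$ for every unit vector $w$. Therefore
\[
\E\|\hat h-\theta(\mu)\|^2\le q\,\E\int|\hat h(iw)-\theta(\mu)|^2dw=qs^2 ,
\]
and $s>0$ by Lemma \ref{gauss}(b). For $\Delta_\pm=\theta(\mu)\pm Ms$ it follows that $(\hat h-\Delta_\pm)/(Ms)\to\mp1$ in probability as $M\to\infty$, uniformly over all models. Hence $\eps(\hat h-\Delta_\pm)\to0$, $\pi(\hat h-\Delta_-)\to0$ and $\pi(\hat h-\Delta_+)\to1$ in the same sense. Theorem \ref{main}(c) gives $\hat\Pi(\Delta_-)\to0$ and $\hat\Pi(\Delta_+)\to1$, and monotonicity completes the proof. \hfill$\Box$

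\subsection{Proofs of the results in Section \ref{sec3}}

\subsubsection{Proof of Theorem \ref{tsgen}}

By (A), the vector $(\zeta_{N,0},\ldots,\zeta_{N,q})=\sqrt N(Z_0-\mu_N,Z_1,\ldots,Z_q)$ converges weakly to a vector $(\zeta_0,\ldots,\zeta_q)$ of independent $\mathcal N(0,\Gamma)$ elements. By Skorokhod's theorem we may assume that the convergence is almost sure. Then, for all $y\in\R^q$,
\[
s_N^{-1}\Big\{\theta\Big(Z_0+\sum_iy_iZ_i\Big)-\Delta_N\Big\}=P_N\Big(\zeta_{N,0}+\sum_iy_i\zeta_{N,i}\Big)\longrightarrow P\Big(\zeta_0+\sum_iy_i\zeta_i\Big).
\]
The degrees in $y$ are bounded, so the coefficients converge. Thus $s_N^{-1}(\hat h-\Delta_N)\to h_\infty$, where $h_\infty$ is the polynomial \eqref{hhat} of the limiting Gaussian model. This model satisfies (N).

By \eqref{Pidef} and the weak continuity of $\Psi_\cdot(h)$, the function $\Pi$ is continuous at every $h$ such that $b_1\ne0$ and $\xi(h)\in(0,1)$ is a continuity point of the quantile function of $\Psi_\cdot(h)$. A quantile function has at most countably many discontinuities. By Lemma \ref{gauss}(b), $h_\infty$ is therefore almost surely such a point. The assertion follows from the scale invariance of $\Pi$ and Theorem \ref{main}(a). \hfill$\Box$

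\subsubsection{Proof of Theorem \ref{tsnorm}}

Let $\mu_N\in\mathcal M_N$, and put $s_N=N^{-1/2}\|\mu_N\|+N^{-1}$, $a_N=1/(Ns_N)$ and $m_N=\mu_N/(\sqrt Ns_N)$. Then $\|m_N\|=1-a_N$ and
\[
P_N(x)=c_N+2\langle m_N,x\rangle+a_N\|x\|^2,\qquad\langle\Gamma m_N,m_N\rangle+a_N^2\ge\gamma(1-a_N)^2 .
\]
Every subsequence has a further subsequence along which $a_N\to a$ and $m_N$ converges weakly to some $m$. Since $\Gamma$ is compact, $\langle\Gamma m,m\rangle+a^2>0$. As $\Gamma\ne0$, the polynomial $P(x)=2\langle m,x\rangle+a\|x\|^2$ is not constant on the support of $\mathcal N(0,\Gamma)$. Moreover $P_N(x_N)-c_N\to P(x)$ whenever $x_N\to x$.

If $c_N\to0$, Theorem \ref{tsgen} shows that $\hat\Pi_N(\Delta_N)$ is asymptotically uniform. This proves the middle case of (b). The sequence $\mu_N$ was arbitrary, so P\'olya's theorem also gives (a).

If $c_N\to\pm\infty$, the proof of Theorem \ref{tsgen} shows that $s_N^{-1}(\hat h-\Delta_N)-c_N$ is tight and that $\xi(\hat h)$ is asymptotically uniform. Hence $(\hat h-\Delta_N)/(s_N|c_N|)\to\pm1$ in probability. By \eqref{Pidef}, $\hat\Pi_N(\Delta_N)$ tends in probability to $0$ and to $1$, respectively. This completes the proof of (b).

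For (c) apply Theorem \ref{tsgen} with $s_N=N^{-1/2}$ and $P(x)=c\tau+2\langle\mu,x\rangle$. This polynomial is affine, so the limit is Student's $p$-value at noncentrality $c$. \hfill$\Box$

\subsection{Proof of Theorem \ref{converse}}

Let $\alpha+B(\mu)$ be the rejection probability. By the Cameron--Martin formula [see Section 2.4 in \cite{bogachev1998}], the restriction of $B$ to any finite dimensional subspace of $H^1$ extends to an entire function. Moreover $B$ is continuous in the Cameron--Martin norm, and hence in the norm of $H^1$ by the closed graph theorem.

It suffices to find a level $a\in\R$ such that
\begin{equation}\label{level}
B(\mu)=0\quad\text{for every Lipschitz function $\mu$ that takes the value }a .
\end{equation}
Indeed, for any Lipschitz function $\mu$ and all large $x$, the function $u\mapsto\mu(u)+x(u-1/2)$ takes the value $a$. Analyticity in $x$ then gives $B(\mu)=0$, and Lipschitz functions are dense in $H^1$.

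\emph{The case $p=\infty$.} Let $\mu$ be Lipschitz with $\mu(u_0)=\Delta$, and put $\mu^*(u)=\Delta(1-|u-u_0|)$. For small $|x|$ the function $\mu^*+x(\mu-\mu^*)$ has supremum norm $\Delta$. So $B$ vanishes on this whole line, which proves \eqref{level} with $a=\Delta$.

\emph{The case $p<\infty$.} Let $\mu\in H^1$ vanish on an interval and satisfy $\|\mu\|_p=\Delta$. For $m\ge1$ choose $e_1,\ldots,e_m\in H^1$ with disjoint supports in this interval and $\|e_j\|_p=\Delta$. Let $G(x,z)$ be the entire extension of $B(x\mu+\sum_jz_je_j)$. For every choice of signs $\varsigma_j\in\{-1,1\}$ we have
\[
G\Big(\Big(1-\sum_{j=1}^me^{pw_j}\Big)^{1/p},\ \varsigma_1e^{w_1},\ldots,\varsigma_me^{w_m}\Big)=0
\]
for all real $w_j<-\log(2m)$. By analytic continuation this remains true for complex $w_j$ with $\re w_j<-\log(2m)$.

Take $l$ of the signs negative, and let $z>0$ be small. Put $w_j=\log z+i\pi$ if $\varsigma_j=-1$ and $w_j=\log z$ otherwise. We find that $x\mapsto G(x,z,\ldots,z)$ vanishes at the points
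\[
x_l=\big\{1-(m-l+le^{i\pi p})z^p\big\}^{1/p},\qquad l=0,\ldots,m .
\]
Since $p$ is not an even integer, $e^{i\pi p}\ne1$. These $m+1$ points are therefore distinct, and they tend to $1$ as $z\to0$. By Hurwitz's theorem the entire function $x\mapsto B(x\mu)$ vanishes at $x=1$ to order at least $m+1$. As $m$ is arbitrary, it vanishes identically.

Thus $B(\mu)=0$ for every $\mu\in H^1$ that vanishes on an interval. If only $\mu(u_0)=0$, then $\mu$ is the limit in $H^1$, as $\eta\to0$, of the functions
\[
u\mapsto\int_{u_0}^u\mu'(x)\mathbf 1\{|x-u_0|>\eta\}\,dx ,
\]
which vanish near $u_0$. This proves \eqref{level} with $a=0$. \hfill$\Box$

\end{document}
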